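# When Neurons Fail Silently

Claude

*Autonomous unpublished manuscript*

*Abstract*—El Mhamdi and Guerraoui bound the damage that failing neurons do to a given network by a quantity called the forward error propagation. Their bound sees the activation function only through its Lipschitz constant, and treats crashed and Byzantine neurons alike up to a constant factor. We ask what the best network can do, and find that both the shape of the activation and the type of failure are decisive.

Let $F:[0,1]^d\to[0,1]$ be continuous and not within $\epsilon$ of a constant. The smallest sigmoid network with two hidden layers that $\epsilon$-approximates $F$ under any $f$ crashes has

$$\Big(\frac32+\frac{\max F}{2\epsilon}+o(1)\Big)f$$

neurons as $f\to\infty$. The price of a crash thus depends on neither the dimension nor the complexity of the target. In networks certified by the forward error propagation, it grows at least linearly with the number of oscillations of the target.

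We prove that the construction needs each of its ingredients. Among tame activations, two layers are universal under a constant fraction of crashes if and only if the activation decays faster than every inverse polynomial. With the logistic sigmoid, exponentially large total weights are necessary. Finally, if a constant fraction of each layer is Byzantine, no fixed depth is universal, whatever the widths and weights.

## I. Introduction

Von Neumann showed that unreliable neuron-like components can compute reliably if each is replaced by a bundle of copies [2]. Three decades later, sigmoid networks were shown to approximate every continuous function [3]. Hardware in which each neuron is a physical device brings the two subjects together: one wants a universal approximator that keeps working when some of its neurons stop.

El Mhamdi and Guerraoui [1] cast this as a problem of distributed computing. An adversary makes $f_l$ neurons fail in each layer $l$, no retraining is allowed, and the output must stay within $\epsilon$ of the target. They give a sufficient condition in terms of the *forward error propagation* $Fep$, and argue its tightness through worst-case weights and inputs. A designer, however, can choose the weights. How many neurons must the designer pay for each failure?

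Replication, the classical answer for feed-forward networks [4], makes the price of a failure grow with the complexity of the target. Later work on neural networks treats random faults [5], [6], [7]. For adversarial faults in circuits, codes do much better than replication. Following Gál and Szegedy [8], recent schemes tolerate an almost linear number of faults per step [9], and a constant fraction has been announced in the quantum setting [10]. These schemes concern discrete encoded data and let the depth grow. To our knowledge, it was not known whether networks of a fixed depth remain universal when a constant fraction of every layer fails adversarially.

We answer this question for both failure types of [1], and the answers are opposite.

For crashes, two layers suffice. We first give a simple network whose size is the *sum* of a term for the target and a term for the failures (Theorem 1). We then determine the exact asymptotic price of a crash (Theorem 2). The first layer needs only $(1+o(1))f$ neurons, so almost all of it may crash. Neither layer could be asymptotically narrower in a network of any depth.

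These networks operate in the left tail of the activation function, where a neuron that crashes merely withdraws from a competition. We show that a thin tail is necessary for two layers, and that logistic networks need exponentially large total weights (Theorem 3).

For Byzantine failures, no fixed depth suffices (Theorem 4). This holds even if a faulty neuron must send the same value to all its receivers, and must take that value in $[0,1]$.

Several tools are borrowed. Sums of exponentials are a standard substitute for maxima, as in log-sum-exp networks [11]. Oscillation counting is familiar from depth separations [12], and o-minimality was applied to sigmoid networks by Macintyre and Sontag [13]. Lemma 4 splits a weighted sum into a head and a tail, as in the study of threshold functions [14]. Lemma 6 is in the spirit of leverage-score sampling [15].

Section II fixes the model. Section III treats crashes in two-layer networks, and Section IV treats Byzantine failures at any depth. Section V draws consequences for the bounds and applications of [1], and Section VI concludes.

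## II. Model

### A. Networks and Failures

A network has $L$ hidden layers, with $N_l$ neurons in layer $l$. Write $z^{(l)}$ for the vector that layer $l$ sends, and $z^{(0)}=x$ for the input. Layer $l$ computes

$$s^{(l)}=W^{(l)}z^{(l-1)}+b^{(l)},\qquad y^{(l)}=\varphi(s^{(l)}).$$

The output is $\sum_j a_jz^{(L)}_j$. As in [1], the input and output nodes are reliable and the output node has no bias of its own. Our constructions use biases only in the first layer. Our lower bounds allow reliable biases in all hidden layers. Weights are arbitrary real numbers.

**Definition 1.** *(Failures)* An *execution* consists of an input and vectors $z^{(1)},\dots,z^{(L)}$. A neuron is *faulty* if $z_i^{(l)}\ne y_i^{(l)}$. A *crashed* neuron sends $0$, and a *Byzantine* neuron sends any value in $[0,1]$. Given a failure type and budgets $(f_l)$, an execution is *admissible* if $x\in[0,1]^d$ and each layer $l$ has at most $f_l$ faulty neurons, all of that type.

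**Definition 2.** *(Tolerance)* Let $F:[0,1]^d\to[0,1]$ be continuous and $0<\epsilon<1/2$. A network *tolerates* $(f_l)$ failures if its output is within $\epsilon$ of $F(x)$ in every admissible execution. It *tolerates a fraction* $p\in(0,1)$ if this holds with $f_l=\lceil pN_l\rceil$.

The hard targets in this paper are

$$F_T(x)=\sin^2(\pi Tx/2),\qquad x\in[0,1],$$

which alternate between $0$ and $1$ at the points $t/T$. Lower bounds for them extend to any dimension by fixing the other inputs. We say that a set *separates* two points if it contains exactly one of them.

### B. Activation Functions

Following [1], $\varphi:\mathbb R\to(0,1)$ is strictly increasing and $K$-Lipschitz, with limits $0$ and $1$. Throughout, we also assume that $\varphi$ is *tame*, that is, definable in an o-minimal expansion of the real field. This covers the logistic sigmoid $1/(1+e^{-t})$ and the rescalings of $\arctan t$ and $t/(1+|t|)$ to $(0,1)$ [17]. We use two standard consequences [16].

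- **(O1)** A definable function of one variable is $C^2$ outside a finite set and has a definable derivative. It is monotone near $\pm\infty$, so it has limits there in $[-\infty,\infty]$.
- **(O2)** For every definable family $\mathcal A$ of subsets of $\mathbb R^k$ there is an $M$ such that, along any line, the indicator of any member of $\mathcal A$ changes value at most $M$ times.

A fixed formula built from arithmetic, inequalities, Boolean operations, $\varphi$ and finitely many real parameters gives a definable family.

Call $\varphi$ *thin* if $|t|^n\varphi(t)\to0$ as $t\to-\infty$ for every $n$, and *heavy* otherwise. The logistic sigmoid is thin, and the other two examples are heavy. The next lemma is a form of the von Mises conditions of extreme value theory.

**Lemma 1.** *(a) If $\varphi$ is thin, then for every $R$ there are $t_0$ and $r>0$ such that*

$$\tfrac12e^u\le \varphi(t_0+ru)/\varphi(t_0)\le2e^u\qquad\text{for }|u|\le R.$$

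*(b) If $\varphi$ is heavy, there is a $\kappa$ such that $|t|\varphi'(t)\le\kappa\varphi(t)$ outside a finite set.*

*Proof:* By (O1), near $-\infty$ we have $\varphi'>0$, and the derivative of $r(t)=\varphi(t)/\varphi'(t)$ has a limit $\alpha\in[-\infty,\infty]$. By L'Hôpital's rule, $r(t)/t\to\alpha$.

Suppose $\alpha=0$. Then $|t|(\ln\varphi)'\to\infty$, so $\varphi$ is thin. By the mean value theorem, $r(t_0+r(t_0)u)/r(t_0)\to1$ as $t_0\to-\infty$, uniformly for $|u|\le R$. The derivative of $u\mapsto\ln\varphi(t_0+r(t_0)u)$ therefore tends to $1$ uniformly, which gives the conclusion of (a).

Suppose $\alpha\neq0$. Then $|t|\varphi'/\varphi$ is bounded near $-\infty$, so $\varphi$ is heavy. This ratio is bounded on compact sets because $\varphi$ is Lipschitz. At $+\infty$, the function $t\varphi'(t)$ has a limit, which is $0$ because $\varphi'$ is integrable. This gives the conclusion of (b). ∎

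## III. Two-Layer Networks and Crashes

### A. Listening to the Best Live Neuron

The sign of a sum of widely separated exponentials is the sign of its largest term. If the neuron that supplies this term crashes, the next largest takes over. A second-layer neuron can therefore rank its inputs, in an order that depends on $x$, and obey the best one that is alive.

A *priority design* gives each first-layer neuron $i$ a slope $\lambda_i\in\mathbb R^d$. It gives each second-layer neuron $j$ a set $I_j$ of first-layer neurons, and for each $i\in I_j$ an offset $c_{ji}$ and a tag $v_{ji}\in[0,1]^d$. The *score* of $i$ for $j$ is $\langle\lambda_i,x\rangle+c_{ji}$.

Fix $\gamma>0$ and $\omega\ge0$. Given an input and a set of live first-layer neurons, the *leaders* of $j$ are the live members of $I_j$ whose score is within $\gamma$ of the best live score. We call $j$ *informed* if it has a leader and all its leaders satisfy $|F(v_{ji})-F(x)|\le\omega$.

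**Lemma 2.** *Let $\varphi$ be thin, $\eta>0$, $\Delta\ge0$, and let $a\ge\max F+\Delta$ be positive. Every priority design has a choice of weights with the following property. Whenever at most $\nu N_2$ second-layer neurons are uninformed and at most $pN_2$ crash,*

$$-E-ap\le \text{output}-F(x)-\Delta\le E,\qquad E=\omega+a(\nu+\eta+1/N_2).$$

*Proof:* Define $G$ by $e^{G\gamma}=8\max_j|I_j|$, and apply Lemma 1(a) with $R=G\max_i\|\lambda_i\|_1$. First-layer neuron $i$ computes $\varphi(t_0+rG\langle\lambda_i,x\rangle)$. Put $\theta_j=a(j-\frac12)/N_2$ and $a_j=a/N_2$. The weight from $i\in I_j$ to $j$ is

$$\pm Be^{Gc_{ji}}/\varphi(t_0),$$

with the plus sign exactly when $F(v_{ji})+\Delta>\theta_j$. The other weights into $j$, and its bias, are zero.

A live neuron of score $h$ contributes between $\frac12Be^{Gh}$ and $2Be^{Gh}$ in absolute value. If $h^*$ is the best live score, the non-leaders together contribute at most $\frac14Be^{Gh^*}$. So when all leaders have the same sign, $s_j$ has that sign and $|s_j|\ge\frac14Be^{Gh^*}$.

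Scores are bounded below on $[0,1]^d$. For $B$ large enough, an informed neuron therefore computes $y_j\ge1-\eta$ if $\theta_j<F(x)+\Delta-\omega$, and $y_j\le\eta$ if $\theta_j\ge F(x)+\Delta+\omega$. The number of $\theta_j$ below $u$ is at least $N_2u/a-1$ for $u\le a$, and at most $N_2u/a+1$ for $u\ge0$. An uninformed neuron moves the output by at most $a/N_2$. A crashed neuron can only lower it, by at most the same amount. Summing gives the claim. ∎

Our tags lie in the grid $\Gamma=\{0,\frac1n,\dots,1\}^d$, of size $q=(n+1)^d$. Let $v(x)$ be a grid point nearest to $x$, and put

$$\omega=\max_{\|x-x'\|\le\sqrt d/n}|F(x)-F(x')|,\qquad \gamma_0=\frac d{2n^2},\qquad g_v(x)=2\langle v,x\rangle-\|v\|^2 .$$

Since $g_v(x)=\|x\|^2-\|x-v\|^2$ and $\|x-v(x)\|^2\le d/(4n^2)$,

$$g_v(x)\ge g_{v(x)}(x)-\gamma_0\quad\Longrightarrow\quad|F(v)-F(x)|\le\omega. \tag{1}$$

### B. Additive Over-Provisioning

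We start with a design in which, on each input, different second-layer neurons rely on different first-layer neurons.

**Theorem 1.** *Let $\varphi$ be thin, and choose $n$ so that $\omega\le\epsilon/2$. For every $f$, some two-layer network with*

$$N_2\le q+(8f+4)/\epsilon,\qquad N_1\le2^dN_2$$

*tolerates $f$ crashes in each layer.*

*Proof:* Let $N_2=mq$ be the least multiple of $q$ that is at least $(8f+4)/\epsilon$. The first-layer neurons are the pairs $(w,t)$ with $w\in\Gamma+\Gamma$ and $1\le t\le m$, and $(w,t)$ has slope $2w$. There are $m(2n+1)^d\le2^dN_2$ of them.

The second-layer neurons are the pairs $(u,t)$ with $u\in\Gamma$. For each $v\in\Gamma$, neuron $(u,t)$ listens to $(u+v,t)$ with offset $-\|v\|^2$ and tag $v$. The score is $2\langle u,x\rangle+g_v(x)$.

Take $\gamma=\gamma_0$. By (1), $(u,t)$ is informed whenever $(u+v(x),t)$ is alive. For fixed $x$, the map $(u,t)\mapsto(u+v(x),t)$ is injective, so at most $f$ neurons are uninformed. Lemma 2 with $a=1$, $\Delta=0$ and $\eta=\epsilon/4$ bounds the error by $\omega+\eta+(2f+1)/N_2\le\epsilon$. ∎

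### C. The Exact Price of a Crash

Theorem 1 gives up on a neuron when its first choice crashes. To do better, we place copies of the grid at many scales. A large set of survivors must contain complete copies at most scales, and the priorities find one of them.

**Theorem 2.** *Let $\varphi$ be thin and $\max F-\min F>2\epsilon$. Put $\mu=\max F$ and $p^*=2\epsilon/(\mu+\epsilon)$.*

*For every $0<p<p^*$ there is a $c>0$ with the following property. For all sufficiently large $N_1$ and all $N_2\ge N_1$, some two-layer network of these widths tolerates $N_1-N_1^{1-c}$ crashes in the first layer together with $pN_2$ crashes in the second.*

*Conversely, a network of any depth that tolerates $(f_l)$ crashes, with integer $f_l$, has $f_l<N_l$ for all $l$ and $f_L\le p^*N_L$.*

*Proof:* **Construction.** Put $a=\mu+\epsilon\le\frac32$, $\Delta=ap/2<\epsilon$ and $\eta=(\epsilon-\Delta)/7$. Choose $n$ with $\omega\le\eta$, and set

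$$c=\frac{\eta}{4q\ln q},\qquad m=\lfloor\log_q\sqrt{N_1}\rfloor,\qquad\rho=\frac1{16n^2},\qquad\gamma=\frac{\rho^m\gamma_0}2 .$$

Distribute the words $w=w_1\cdots w_m\in\Gamma^m$ as evenly as possible among the first-layer neurons, one word per neuron. A neuron carrying $w$ has slope $2\sum_{t=1}^m\rho^tw_t$.

Each second-layer neuron listens to the whole first layer. Independently of the others, it draws a uniform level $k\in\{1,\dots,m\}$ and a uniform bijection $\pi:\Gamma^{k-1}\to\{1,\dots,q^{k-1}\}$. To a neuron carrying $w$ it gives the tag $w_k$ and the offset

$$4d\,\pi(w_1\cdots w_{k-1})-\rho^k\|w_k\|^2 .$$

Call a prefix *live* if it begins the word of some live neuron, and *full* if all its $q$ one-letter extensions are live.

**Full prefixes inform.** Consider a second-layer neuron, and let $u$ be the live prefix of length $k-1$ that maximizes $\pi$. Apart from the term $4d\pi$, every score lies in $[-d,2d]$. Since $\gamma<d$, all leaders have prefix $u$.

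Among words with prefix $u$, the score is a common term, plus $\rho^kg_{w_k}(x)$, plus a remainder in

$$[0,4d\rho^{k+1}]=[0,\rho^k\gamma_0/2].$$

If $u$ is full, some live word with prefix $u$ has $w_k=v(x)$. Since $\gamma\le\rho^k\gamma_0/2$, every leader then satisfies $g_{w_k}(x)\ge g_{v(x)}(x)-\gamma_0$. By (1), the neuron is informed, and this holds for every $x$.

**Most prefixes are full.** Suppose at least $N_1^{1-c}$ neurons are alive. Let $n_k$ be the number of live prefixes of length $k$, and $\nu_k$ the fraction of live prefixes of length $k-1$ that are not full. Each word is carried by at most $2N_1/q^m$ neurons, so $n_m\ge q^mN_1^{-c}/2$. On the other hand, $n_0=1$ and

$$n_k\le(q-\nu_k)n_{k-1}\le qe^{-\nu_k/q}n_{k-1}.$$

Using $N_1\le q^{2m+2}$, we obtain for large $N_1$

$$\sum_{k=1}^m\nu_k\le q\ln(2N_1^c)\le q\ln2+\frac{\eta(m+1)}2\le\eta m .$$

Given $k$, the prefix $u$ is uniform among the live prefixes of its length. So for a fixed set of live words, each second-layer neuron has a non-full $u$ with probability at most $\eta$. By Hoeffding's inequality, more than $2\eta N_2$ neurons do so with probability at most $e^{-2\eta^2N_2}$.

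There are at most $2^{\sqrt{N_1}}$ sets of live words. For large $N_1$, some outcome of the draws therefore leaves at most $2\eta N_2$ neurons uninformed, for all inputs and all permitted crashes at once. Fix this outcome and apply Lemma 2. Once $1/N_2\le\eta$, we have $E\le7\eta=\epsilon-\Delta$. As $ap=2\Delta$, the error is at most $E+\Delta\le\epsilon$.

**Tightness.** If a whole layer crashes, the output is constant, and no constant is within $\epsilon$ of $F$. Hence $f_l<N_l$.

Now take $x$ with $F(x)=\mu$, and let $S\le\mu+\epsilon$ be the failure-free output. The $f_L$ largest terms $a_jy_j^{(L)}$ sum to at least $Sf_L/N_L$. Crashing these neurons shows that $\mu-\epsilon\le(1-f_L/N_L)(\mu+\epsilon)$, that is, $f_L\le p^*N_L$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2, the smallest two-layer network that tolerates $f$ crashes has $\big(\frac32+\frac{\mu}{2\epsilon}+o(1)\big)f$ neurons as $f\to\infty$. This holds whether $f$ bounds the crashes in each layer or in total.*

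*Proof:* The tightness argument attacks one layer at a time and gives $N_1+N_2\ge(1+1/p^*)f$. For the upper bound, take $N_1=f+\lceil2f^{1-c}\rceil$ and $N_2=\lceil f/p\rceil$, with $p$ arbitrarily close to $p^*<1$. ∎

### D. Thin Tails and Large Weights Are Necessary

The lower bounds share one step. Tolerance in the last layer limits the influence of its neurons, however large their output weights are. The following lemma holds for any depth and either failure type, and needs tolerance only at the inputs that occur in it.

**Lemma 3.** *Suppose a network tolerates a fraction $p$ of failures.*

*(a) After any admissible execution of the first $L-1$ layers, $\sum_j|a_j|y_j^{(L)}\le2\epsilon/p$.*

*(b) Take two jointly distributed random executions of the first $L-1$ layers, with inputs $x,x'$ and resulting last-layer sums $s,s'$. Suppose that for every $j$, every interval separates $s_j$ from $s'_j$ with probability at most $\eta$. Then*

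$$\Pr\big[\text{both are admissible and }|F(x)-F(x')|\ge\tfrac12+\epsilon\big]\le\frac{\eta}{p(\frac12-\epsilon)} .$$

*Proof:* Let $J$ be any $f_L$ neurons of the last layer. Compare crashing the members with $a_j>0$ to crashing those with $a_j<0$. Both outputs are within $\epsilon$ of $F(x)$, so $\sum_{j\in J}|a_j|y_j\le2\epsilon$. Averaging over $J$ gives (a).

Put $\tau=2\epsilon/f_L$. Fewer than $f_L$ neurons have $|a_j|y_j>\tau$. If we crash them, the output is

$$\sum_j\operatorname{sign}(a_j)\int_0^\tau\mathbf 1[s_j\in I_{j,\theta}]\,d\theta,\qquad I_{j,\theta}=\{s:\theta<|a_j|\varphi(s)\le\tau\}.$$

Each $I_{j,\theta}$ is an interval. The values of this expression at $s$ and $s'$ therefore have expected absolute difference at most $N_L\tau\eta\le\eta/p$. On the event in (b), they differ by at least $\frac12-\epsilon$. Markov's inequality finishes the proof. ∎

We use the following case of the Kolmogorov–Rogozin inequality [18, Ch. III]. Let $\xi_i\in\{0,1\}$ be independent with $\Pr[\xi_i=0]=\beta\le\frac12$. There is an absolute constant $C_0$ such that, for all reals $c_i,u$ and all $\ell>0$,

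$$\Pr\Big[\Big|\sum_ic_i\xi_i-u\Big|\le\ell\Big]\le\frac{C_0\,\ell}{\sqrt{\beta\sum_i\min(|c_i|,\ell)^2}} . \tag{2}$$

The adversary in the next lemma hides small relative changes in a neuron's value by adjusting the probability with which it crashes.

**Lemma 4.** *There are $\delta\in(0,\frac12)$ and $n$, depending only on $\varphi,p,\epsilon$, such that no two-layer network has both of these properties:*

1. *It tolerates a fraction $p$ of crashes at points $x_0<\dots<x_n$ where the target alternates between $0$ and $1$.*
2. *With at most $pN_1/2$ exceptions, each first-layer neuron either has only zero outgoing weights or satisfies $|y_i(x_t)/y_i(x_0)-1|\le\delta$ for all $t$.*

*Proof:* Put $\beta=p/16$. We will choose an integer $k$, then $\delta\le\beta$, then $n$. Below, $i$ ranges over the non-exceptional neurons that satisfy the ratio condition, and $r_i(t)=y_i(x_t)/y_i(x_0)$.

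**The adversary.** Draw independent uniform $U_i\in[0,1]$, and let

$$\xi_i(t)=\mathbf 1[U_i\le(1-\beta)/r_i(t)].$$

Execution $t$ has input $x_t$. It crashes the exceptions and every $i$ with $\xi_i(t)=0$. Since $(1-\beta)/r_i(t)\in[1-2\beta,1]$, Markov's inequality shows that it is inadmissible with probability at most $4\beta/p=\frac14$.

We have $\Pr[\xi_i(t)\ne\xi_i(0)]\le\delta$. For fixed $t$, the variables $\xi_i(t)r_i(t)-\xi_i(0)$ are independent and have mean zero. Their variances are at most $\delta^2+(1+\delta)^2\delta\le3\delta$.

**One second-layer neuron.** Fix $j$, and let $s_j(t)$ be its sum in execution $t$. Put $v_i=w_{ji}y_i(x_0)$. Let $H$ index the $k$ largest $|v_i|$, or all of them if there are fewer. Define

$$\ell^2=\frac1k\sum_{i\notin H}v_i^2,\qquad \tilde s(x)=b_j+\sum_{i\in H}\xi_i(0)w_{ji}y_i(x)+\sum_{i\notin H}\xi_i(0)v_i .$$

A union bound over $H$ and Chebyshev's inequality outside $H$ give

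$$\Pr\big[|s_j(t)-\tilde s(x_t)|>\ell\big]\le4k\delta .$$

If $\ell>0$, then $\sum_i\min(|v_i|,\ell)^2\ge k\ell^2$. Indeed, either $|v_i|\ge\ell$ throughout $H$, or $|v_i|<\ell$ throughout its complement. The coefficient of $\xi_i(0)$ in $\tilde s(x_t)$ has absolute value at least $|v_i|/2$. Applying (2) at the endpoints of an interval $I$, we find that $I$ separates $s_j(t)$ from $\tilde s(x_t)$ with probability at most $4k\delta+4C_0/\sqrt{\beta k}$. If $\ell=0$, this bound is immediate.

The function $\tilde s$ is a constant plus a combination of at most $k$ neurons. By (O2), the indicator of $\tilde s(x)\in I$ changes at most $M_k$ times, where $M_k$ depends only on $k$ and $\varphi$. Choose $t$ uniformly in $\{0,\dots,n-1\}$. Then $I$ separates $s_j(t)$ from $s_j(t+1)$ with probability at most

$$\eta=8k\delta+\frac{8C_0}{\sqrt{\beta k}}+\frac{M_k}n .$$

Executions $t$ and $t+1$ are both admissible with probability at least $\frac12$, and their targets differ by $1$. Choosing $k$, $\delta$ and $n$ so that $\eta<\frac p2(\frac12-\epsilon)$ contradicts Lemma 3(b). ∎

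**Theorem 3.** *There is a $T_0=T_0(\varphi,p,\epsilon)$ such that the following holds for every two-layer network that tolerates a fraction $p$ of crashes for $F_T$.*

*(a) If $\varphi$ is heavy, then $T\le T_0$.*

*(b) If $\varphi$ is the logistic sigmoid, then $T\le T_0\ln(2+\Lambda)$, where $\Lambda=\max_j\sum_i|w^{(2)}_{ji}|$.*

*Proof:* **Heavy tails.** Take $\delta,n$ from Lemma 4. Write each non-constant first-layer neuron as $\varphi(\lambda_i(x-c_i))$. By Lemma 1(b), $|(\ln y_i)'(x)|\le\kappa/|x-c_i|$ almost everywhere.

Cut $[0,1]$ into intervals of length $h=1/\lceil2/p\rceil$. One of them has at most $pN_1/2$ of the $c_i$ in its interior. On its middle third, $\ln y_i$ is $(3\kappa/h)$-Lipschitz for every other neuron. For large $T$, this middle third contains $n+1$ consecutive points $t/T$, across which each such $\ln y_i$ varies by at most $\delta/2$. This contradicts Lemma 4.

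**Logistic sigmoid.** Fix $\epsilon'\in(\epsilon,\frac12)$ and take $\delta,n$ from Lemma 4 for accuracy $\epsilon'$. Choose $h\in(0,1)$ with $(e^h-1)2\epsilon/p\le\epsilon'-\epsilon$, and put $D=1+\ln((2+\Lambda)/h)$. It suffices to rule out $\lfloor T/n\rfloor\ge4D/(p\delta)$.

Each function $\max(\ln y_i,-D)$ is monotone with values in $[-D,0]$. Among $\lfloor T/n\rfloor$ consecutive blocks of length $n/T$, one therefore has average variation at most $p\delta/4$ over the neurons. On this block, all but $pN_1/2$ of these functions vary by at most $\delta/2$. Each corresponding neuron either satisfies the ratio condition of Lemma 4 or stays below $e^{1-D}=h/(2+\Lambda)$.

Set the outgoing weights of the neurons of the second kind to zero. In any crash execution on the block, this changes each second-layer sum by at most $h$. Since $(\ln\varphi)'\le1$, each second-layer value changes by a factor in $[e^{-h},e^h]$. By Lemma 3(a), every admissible output changes by at most $\epsilon'-\epsilon$. The modified network contradicts Lemma 4. ∎

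Theorems 1 and 3(a) give a dichotomy. For each $\epsilon$, some fraction $p>0$ of crashes can be tolerated by two-layer networks for all continuous targets on $[0,1]^d$ if and only if $\varphi$ is thin.

## IV. Multilayer Networks and Byzantine Failures

We now show that no fixed number of layers recovers universality once faulty neurons can send values. Depth creates a new difficulty. A later layer can subtract two almost equal neurons and amplify the difference without limit, so it is not enough to keep two executions numerically close.

We keep them indistinguishable to definable tests instead. The faulty neurons cancel, on average, the changes in the correct ones, and mask what remains with noise. A test then sees only a bounded number of neurons, so it reduces to a definable test on the preceding layer.

### A. Masking by Noise

A *noise vector* $g\in\mathbb R^N$ has independent coordinates of density $\cos^2(\pi t/2)$ on $[-1,1]$. For every $h\in\mathbb R^N$, the total variation distance satisfies

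$$d_{TV}(g+h,g)\le2\|h\|_2 . \tag{3}$$

To see this, let $\Psi$ be the square root of the density of $g$. By Cauchy–Schwarz, the distance is at most

$$\|\Psi(\cdot-h)-\Psi\|_{L^2}\le\|\langle h,\nabla\Psi\rangle\|_{L^2}=\tfrac\pi2\|h\|_2 .$$

The equality holds because the partial derivatives of $\Psi$ are orthogonal and have norm $\pi/2$.

**Lemma 5.** *For every definable family $\mathcal A$ in $\mathbb R^k$ and every $\alpha>0$, there is a $\rho\in(0,\frac15]$ with the following property. Let $A\in\mathcal A$, $u\in\mathbb R^k$ and $V\in\mathbb R^{k\times N}$, with $N$ arbitrary. For independent noise vectors $g,g'$, the set $A$ separates $u+Vg$ from $u+V(g+\rho g')$ with probability at most $\alpha$.*

*Proof:* Fix $h\in\mathbb R^N$ and an integer $J$. Let $P_t$ be the probability that $A$ separates $u+V(g+th)$ from $u+V(g+(t+1)h)$. By (O2), $\sum_{t=0}^{J-1}P_t\le M$. By (3), $P_0\le P_t+2t\|h\|_2$. Hence $P_0\le M/J+2J\|h\|_2$.

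Now condition on $g'$ and take $h=\rho\Pi g'$, where $\Pi$ is the orthogonal projection onto the row space of $V$. Then $Vh=\rho Vg'$ and $\mathbb E\|h\|_2\le\rho\sqrt k$. The probability in question is at most $M/J+2J\rho\sqrt k$. Choose $J$ large and then $\rho$ small. ∎

From now on, $\xi\in\{0,1\}^N$ has independent coordinates with $\Pr[\xi_i=1]=\beta$, and $\zeta_i=1-\xi_i/\beta$. Thus $\mathbb E\zeta_i=0$ and $\mathbb E\zeta_i^2\le1/\beta$. We write $\circ$ for the coordinatewise product.

**Lemma 6.** *For all $k$ and $\alpha,\beta\in(0,1)$ there is an integer $D$ with the following property. Every $W\in\mathbb R^{k\times N}$, with columns $w_i$, has a set $H$ of at most $D$ indices such that, for each fixed $e\in\mathbb R^N$, with probability at least $1-\alpha$,*

$$\sum_{i\notin H}\zeta_ie_iw_i=W(\xi\circ h)\quad\text{for some }h\text{ with }\|h\|_2\le D\|e\|_\infty .$$

*Proof:* Choose $r$ with $(1-\beta^k)^r\le\alpha/3$. For $t=1,\dots,r$, choose among the columns not yet chosen a basis $H_t$ of their span that has maximum volume. Let $H$ be the union of these bases, so $|H|\le kr$. We may assume that some column outside $H$ is nonzero.

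By Cramer's rule, each $w_i$ with $i\notin H$ is a combination of the columns of $H_t$ with coefficients in $[-1,1]$. Cauchy–Schwarz then gives

$$w_iw_i^\top\preceq kP_t,\qquad P_t=\sum_{j\in H_t}w_jw_j^\top .$$

Except with probability $\alpha/3$, we have $\xi=1$ throughout some $H_t$. Condition on such values of $\xi$ on $H$, and put

$$R=\frac{12k^2}{\alpha\beta},\qquad Q=RP_t+\sum_{i\notin H}w_iw_i^\top .$$

Work in the span of $H_t$, in coordinates where $Q=I$. Then $\sum_{i\notin H}\|w_i\|^2\le k$, and $\|w_i\|^2\le k/R$ for $i\notin H$. The sums $Z=\sum_{i\notin H}\zeta_iw_iw_i^\top$ and $v=\sum_{i\notin H}\zeta_ie_iw_i$ satisfy

$$\mathbb E\|Z\|_F^2\le\frac{k^2}{\beta R},\qquad\mathbb E\|v\|^2\le\frac{k\|e\|_\infty^2}\beta .$$

Except with further probability $2\alpha/3$, we have $\|Z\|_F\le\frac12$ and $\|v\|^2\le3k\|e\|_\infty^2/(\alpha\beta)$. Let $B=H_t\cup\{i\notin H:\xi_i=1\}$. As $R\ge1/\beta$,

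$$R\sum_{i\in B}w_iw_i^\top\succeq RP_t+\frac1\beta\sum_{i\notin H}\xi_iw_iw_i^\top=I-Z\succeq\tfrac12I .$$

So $v$ is a combination of the columns in $B$ whose coefficient vector has norm at most $\sqrt{2R}\,\|v\|$. Since $\xi=1$ on $B$, the lemma follows. ∎

### B. Chains of Executions

We build a chain of executions in which a test designed from the earlier members rarely separates the next two. Each layer uses up one member as a reference.

**Lemma 7.** *Fix $p\in(0,1)$. Let $l\ge0$, $n\ge2$, $\eta\in(0,1)$, and let $\mathcal A$ be a definable family in $\mathbb R^k$. Every network with one input and at least $l$ layers has $n$ random executions of its first $l$ layers, and $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$, with the following properties. Execution $m$ is $\mathcal F_m$-measurable, and $z_m$ denotes the vector that layer $l$ sends in it.*

1. *With probability at least $1-\eta$, all executions are admissible for a fraction $p$ of Byzantine neurons.*
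2. *Let $W\in\mathbb R^{k\times N_l}$ and $1\le m<n$. Any random $A\in\mathcal A$ with $\mathcal F_{m-1}$-measurable parameters separates $Wz_m$ from $Wz_{m+1}$ with probability at most $\eta$.*
3. *The inputs of the last two executions have a joint density that does not depend on the network.*

*Proof:* We use induction on $l$, for all $n,\eta,k,\mathcal A$ at once.

**Base case.** Here $N_0=1$. Take $\rho$ from Lemma 5 with $\alpha=\eta$. Let the $m$-th input be $\frac12+\sum_{t=1}^m\rho^tg_t$, for independent scalar noises $g_t$, and let $\mathcal F_m=\sigma(g_1,\dots,g_m)$. The inputs lie in $[\frac14,\frac34]$, so properties 1 and 3 hold. Property 2 is Lemma 5, conditioned on $\mathcal F_{m-1}$.

**Induction step: parameters.** Put $\alpha=\eta/5$ and $\beta=p\alpha/2$. Take $\rho$ from Lemma 5 and $D$ from Lemma 6, and set

$$\delta=\min\Big(\frac\beta4,\frac{\alpha\rho^n}{6D}\Big),\qquad\eta'=\frac{\alpha p\delta}{2n},\qquad\chi(t)=t\,\mathbf 1[|t|\le\delta].$$

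Let $\mathcal A'$ be the definable family in $\mathbb R^D$ that consists of the sets $\{t:\varphi(t_1+b)>\theta\}$ and the sets

$$\Big\{t:\ c_0+\sum_{i=1}^D\chi\big(\varphi(t_i+b_i)-r_i\big)\,c_i\in A\Big\}. \tag{4}$$

The parameters are $A\in\mathcal A$, vectors $c_0,\dots,c_D\in\mathbb R^k$, and reals $b,\theta,b_i,r_i$. None of these choices depends on the network.

Apply the induction hypothesis to $l-1$, $n+1$, $\eta'$ and $\mathcal A'$. Number the resulting executions $0,\dots,n$ and their $\sigma$-fields $\mathcal G_{-1},\dots,\mathcal G_n$. Let $y_m$ be the vector that layer $l$ computes in execution $m$, and let $e_m=\chi(y_m-y_0)$, coordinatewise.

**The adversary.** Draw $\xi$ and noise vectors $g_1,\dots,g_n\in\mathbb R^{N_l}$, independently of one another and of $\mathcal G_n$. For $1\le m\le n$, extend execution $m$ by

$$z_m=(1-\xi)\circ y_0+\xi\circ u_m+\zeta\circ e_m,\qquad u_m=\tfrac12\mathbf 1+\sum_{t=1}^m\rho^tg_t .$$

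For $0\le m\le n$, let $\mathcal F_m$ be generated by $\mathcal G_m$, $\xi$ and $g_1,\dots,g_m$. Property 3 is inherited.

**Admissibility.** If $\xi_i=1$, then $|z_{m,i}-\frac12|\le\frac14+\delta/\beta\le\frac12$. If $\xi_i=0$, then $z_{m,i}=y_{m,i}$, unless $|y_{m,i}-y_{0,i}|>\delta$. In that case we say that $i$ *deviates*, and $z_{m,i}=y_{0,i}$. So all values sent lie in $[0,1]$, and every faulty neuron deviates or has $\xi_i=1$.

If $i$ deviates in some execution, then some multiple of $\delta$ in $(0,1)$ is crossed between consecutive terms of $y_{0,i},\dots,y_{n,i}$. The induction hypothesis, for the sets of the first kind in $\mathcal A'$, bounds this probability by $n\eta'/\delta=\alpha p/2$. By Markov's inequality, more than $pN_l/2$ neurons ever deviate with probability at most $\alpha$. Likewise, $\sum_i\xi_i>pN_l/2$ with probability at most $\alpha$. Property 1 follows, since $\eta'+2\alpha\le\eta$.

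**Indistinguishability.** Fix $W$, $m$ and $A$, and take $H$ from Lemma 6. For $s,t\in\{m,m+1\}$, define

$$Y_{s,t}=W\big((1-\xi)\circ y_0+\xi\circ u_s\big)+\sum_{i\in H}\zeta_ie_{t,i}w_i .$$

We make three comparisons.

*First, the noise absorbs the neurons outside $H$.* The vectors $e_m,e_{m+1}$ are independent of $\xi$. By Lemma 6, except with probability $2\alpha$,

$$Wz_t=Y_{t,t}+W(\xi\circ h_t),\qquad\|h_t\|_2\le D\delta,\qquad t\in\{m,m+1\}.$$

We take each $h_t$ of minimum norm, so it is determined by $\xi$ and $e_t$. Condition on $\mathcal G_n$, $\xi$ and $g_1,\dots,g_{m-1}$, which fixes $A$ and both $h_t$. Adding

$$\big(\rho^{-m}h_m,\ \rho^{-m-1}(h_{m+1}-h_m)\big)$$

to $(g_m,g_{m+1})$ turns $(Y_{m,m},Y_{m+1,m+1})$ into $(Wz_m,Wz_{m+1})$. This shift has norm at most $3D\delta\rho^{-n}$. By (3), the conditional laws of the two pairs are within total variation distance $\alpha$.

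*Second, the newest noise is rarely noticed.* Under the same conditioning, apply Lemma 5 with $V=\rho^mW\operatorname{diag}(\xi)$. It shows that $A$ separates $Y_{m,m+1}$ from $Y_{m+1,m+1}$ with probability at most $\alpha$.

*Third, the neurons in $H$ give a test on the preceding layer.* Condition instead on $\xi$ and $g_1,\dots,g_n$. This leaves the law of the earlier layers unchanged. Both $A$ and $y_0$ are now $\mathcal G_{m-1}$-measurable, because $m\ge1$.

Let $W'$ consist of the rows of $W^{(l)}$ indexed by $H$, padded with zero rows. For both $t=m$ and $t=m+1$, the event $Y_{m,t}\in A$ reads $W'z_t^{(l-1)}\in A'$. Here $A'$ is one and the same set of the form (4), and its parameters are $\mathcal G_{m-1}$-measurable. By the induction hypothesis, $A$ separates $Y_{m,m}$ from $Y_{m,m+1}$ with probability at most $\eta'$.

Altogether, $A$ separates $Wz_m$ from $Wz_{m+1}$ with probability at most $4\alpha+\eta'\le\eta$. ∎

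### C. No Fixed Depth Is Universal

**Theorem 4.** *For every tame $\varphi$, every $L$, every $p\in(0,1)$ and every $\epsilon<\frac12$, there is a $T_0$ such that for $T>T_0$ no $L$-layer network tolerates a fraction $p$ of Byzantine neurons for $F_T$. The widths and weights are unrestricted.*

*Proof:* Let $U,U'$ be independent and uniform on $[0,2]$, and put

$$c=\Pr\big[|\sin^2(\pi U/2)-\sin^2(\pi U'/2)|\ge\tfrac12+\epsilon\big]>0 .$$

Choose $\eta>0$ such that $c'=\eta+\eta/(p(\frac12-\epsilon))$ is less than $c$. Apply Lemma 7 with $l=L-1$, $n=2$ and the family of intervals in $\mathbb R$. Let $x,x'$ be the two inputs.

Suppose the network is tolerant for $F_T$. Property 2, applied to each row of $W^{(L)}$, gives the hypothesis of Lemma 3(b). Together with property 1, this yields

$$\Pr\big[|F_T(x)-F_T(x')|\ge\tfrac12+\epsilon\big]\le c'.$$

The density of $(x,x')$ depends on neither the network nor $T$. By the Riemann–Lebesgue lemma, $(Tx,Tx')$ modulo $2$ converges in law to $(U,U')$. The left side therefore tends to $c>c'$, a contradiction for large $T$. ∎

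## V. Applications

### A. What the Forward Error Propagation Can Certify

Let $w_m^{(l)}$ be the largest absolute weight entering layer $l$, with layer $L+1$ denoting the output. For crashes, the condition of [1] requires at least that

$$Fep=\sum_{l=1}^Lf_lK^{L-l}w_m^{(L+1)}\prod_{l'=l+1}^L(N_{l'}-f_{l'})w_m^{(l')}\le\epsilon .$$

**Proposition 1.** *Suppose a network tolerates $(f_l)$ crashes for $F_T$, with $f_1\ge1$. If $Fep\le\epsilon$, at any depth, or if $L=1$, then*

$$N_1\ge\frac{1-2\epsilon}{4\epsilon}\,Tf_1 .$$

*Proof:* Under any fixed admissible crash pattern, the output has total variation at least $(1-2\epsilon)T$ on $[0,1]$. Each first-layer neuron is monotone, so its variation is at most $1$.

Suppose $Fep\le\epsilon$, and crash $f_l$ fixed neurons in each layer $l\ge2$. From layer $l-1$ to layer $l$, the sum of the variations grows by a factor of at most $(N_l-f_l)Kw_m^{(l)}$. The output thus has variation at most $N_1Fep/f_1\le N_1\epsilon/f_1$.

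If $L=1$, the variation is at most $\sum_j|a_j|(y_j(0)+y_j(1))$. By Lemma 3(a), this is at most $4\epsilon N_1/f_1$. ∎

For fixed $\epsilon$, these networks need $\Omega(Tf)$ neurons, while Theorem 1 uses $O(T+f)$. At $f=T$, the best certified network of any depth is at least quadratically larger than necessary.

### B. Not Waiting for Slow Neurons

The boosting scheme of [1] treats slow neurons as crashed. With the network of Theorem 2, the second layer can proceed as soon as any $N_1^{1-c}$ first-layer neurons have fired, a vanishing fraction of the layer. This requires all second-layer neurons to use the same set of signals, as on a broadcast bus.

### C. Robustness and Weight Magnitude

Minimizing $Fep$ favors small weights and a small Lipschitz constant. When the goal is to tolerate a fixed fraction of crashes, the picture changes. Two activations with the same Lipschitz constant can lie on opposite sides of our dichotomy.

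For the logistic sigmoid, Theorem 3(b) forces some neuron of a two-layer network for $F_T$ to have total incoming weight $e^{\Omega(T)}$. Conversely, in Theorem 1 with fixed $\epsilon$ we can take $n=O(T)$, $G=O(T^2\log T)$, $t_0=-4G$, $r=1$ and $B=O(e^G)$. With $f\ge q$, this tolerates a fraction $\epsilon/26$ using total incoming weights $e^{O(T^2\log T)}$, independently of $f$. For such fractions, the logarithm of the required weight is therefore polynomial in $T$.

## VI. Concluding Remarks

With two layers and a thin activation, a crash costs $\frac32+\frac{\max F}{2\epsilon}$ neurons asymptotically, whatever the target. At every fixed depth, the cost of a Byzantine failure is unbounded over targets. The two failure types, which differ by a constant factor in the forward error propagation, thus differ in whether universal approximation survives.

The constructions assume exact arithmetic, and their additive term is exponential in $d$. Theorem 3 shows that some very large weight scale is unavoidable for two logistic layers, but leaves its exponent between $T$ and $T^2\log T$. We have not determined which heavy activations become universal under crashes with three or more layers. Finally, Theorem 4 is qualitative: it shows that the depth must grow with $T$, and does not determine how fast.
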